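# WHEN IS THE CORRECT MINIMUM OF THE FINITE SAMPLE CONSTANT MODULUS COST THE LOWEST ONE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the local minimum of the finite sample constant modulus cost that recovers the signal is also the global minimum. We treat one random phase signal in Gaussian noise and interference of arbitrary covariance, with $M$ sensors and $N=2M-1+m$ samples. We assume $\log N\ll m\ll N$ and an optimal output signal to interference plus noise ratio $\gamma\ge(N/m)^8$. A local minimum recovering the signal then exists with high probability, but recovery by the global minimum has a sharp threshold at
$$\gamma_*=\frac{e^2N}{2m}\Big(\frac{2\pi}{e}\Big)^{N/m}.$$
Below it, the output of every method that is invariant under invertible linear transformations of the sensors is asymptotically uncorrelated with the signal.

## 1. INTRODUCTION

The constant modulus (CM) criterion of Godard [1] and Treichler and Agee [2] is a standard tool of blind beamforming; see [3] for a survey. Leshem and van der Veen [4] studied its finite sample version. They asked how many samples make it likely that a local minimum lies near a minimum of the mean cost. A blind receiver must also recognize that minimum, and the natural test is the value of the cost. We ask when this test gives the right answer.

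Without noise this is a question of identifiability, studied in [5], [6]. A beamformer has $2M-1$ real parameters apart from its phase, which suggests that $2M$ samples should suffice. The same count governs almost-everywhere phase retrieval [7], and is seen numerically in phase-only nulling [8]. With noise, the correct minimum has positive cost and competes with beamformers that merely fit the noise. Such overfitting is known in projection pursuit [9], [10], [11]. The closest formulation is that of Davis, Díaz and Wang [12], who use linear invariance to study a real binary signal in Gaussian noise of unknown covariance. We know of no earlier result on the signal strength needed when the number of samples is near the parameter count.

In this paper we determine it up to a factor $1+o(1)$. In decibels the threshold is
$$3.64\,\frac Nm+10\log_{10}\frac Nm+5.68,$$
with the constants rounded. It is exponential in $N/m$, whereas a polynomial suffices for a good local minimum to exist. The CM cost is nevertheless optimal in this regime, since no invariant method has a lower threshold.

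The positive part uses a smoothed version of the Kac–Rice method, which was applied to empirical risks in [13]. The negative part uses the conditional second moment method, as in [14] and in the all-or-nothing theorem of [15].

## 2. MAIN THEOREM

The antenna outputs are
$$x_k=a\,s_k+n_k\in\mathbb C^M,\qquad k=1,\dots,N. \tag{1}$$
Here $s_k$ is uniform on the unit circle, $n_k\sim\mathcal{CN}(0,R)$ with $R>0$, and all these variables are independent. The optimal output signal to interference plus noise ratio is $\gamma=a^*R^{-1}a$.

A beamformer $w$ has output $z=(w^*x_k)_k\in\mathbb C^N$ and cost
$$J_N(w)=\frac1N\|F(z)\|^2,\qquad F(z)=(|z_k|^2-1)_k .$$
The possible outputs form an $M$-dimensional subspace $V\subset\mathbb C^N$. Two data sets have the same $V$ exactly when they differ by an invertible linear transformation of the sensors. An *invariant rule* selects a nonzero output, possibly at random, using the data only through $V$.

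We compare outputs by the sine of their angle, which is a metric on complex lines:
$$\zeta(z,z')=\Big(1-\frac{|z^*z'|^2}{\|z\|^2\|z'\|^2}\Big)^{1/2}.$$
Put
$$m=N-2M+1,\qquad \gamma_*=\frac{e^2N}{2m}\Big(\frac{2\pi}e\Big)^{N/m},\qquad \delta=\gamma^{-1/3}.$$
We let $N\to\infty$ and assume
$$m/\log N\to\infty,\qquad m/N\to0,\qquad \gamma\ge(N/m)^8 . \tag{2}$$

**Theorem 2.1** *Assume (1) and (2), and fix $\varepsilon\in(0,1)$.*

*(a) With probability tending to one, $J_N$ has a local minimum whose output satisfies $\zeta(z,s)\le2\delta$.*

*(b) If $\gamma\ge(1+\varepsilon)\gamma_*$, then with probability tending to one the output of every global minimum satisfies $\zeta(z,s)\le2\delta$.*

*(c) If $\gamma\le(1-\varepsilon)\gamma_*$, then $\zeta(z,s)\to1$ in probability for the output of the global minimum, and of any invariant rule. Moreover, the total variation distance between the laws of $V$ with and without the signal tends to zero.*

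After some preparation, the proof has two parts. The first compares the cost near the signal with the cost elsewhere. The second bounds the likelihood ratio of $V$.

### Preparation

Let $\sigma=\gamma^{-1/2}$, so that $\delta=\sigma^{2/3}$. Let $K=N-M$, so that $2K=N+m-1$. After whitening, rotating and rescaling the sensors, $V$ is the column space of
$$X=[\,y,\ G\,],\qquad y=s+\sigma n .$$
Now $n\in\mathbb C^N$ and $G\in\mathbb C^{N\times(M-1)}$ have independent $\mathcal{CN}(0,1)$ entries. Since $\zeta(y,s)\le2\sigma$ with probability tending to one, we may compare outputs with $y$.

Constants $C,c>0$ may depend on fixed parameters, while $O(\eta)$ has an absolute constant. The entrywise product is written $\circ$. By (2),
$$N^C=e^{o(m)},\qquad N\sigma^{\nu}\log(1/\sigma)=o(m)\quad\text{for each }\nu>1/4 . \tag{3}$$

For $u$ with independent entries uniform on the unit circle, define
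$$\Xi(t_1,t_2)=\sup_{y\ne0}E\big[\zeta(u,y)^{-2K};\ t_1\le\zeta(u,y)\le t_2\big].$$
Put $\psi_0=\frac12\log(2\pi/e)$.

**Lemma 2.2** *There is a positive decreasing function $\psi$ on $(0,1)$, with $\psi(t)=\psi_0+O(t^2)$ as $t\to0$, such that*
$$\Xi(t_1,t_2)\le CN^2t_1^{-m}e^{-N\psi(t_2)}\qquad(0<t_1\le t_2<1). \tag{4}$$
*For fixed $t<1$ and large $N$,*
$$\Xi(\delta/2,t)\le(1+\gamma/\gamma_*)^{m/3}e^{-cN},\qquad 
\Xi(\delta/2,1)\le3+(1+\gamma/\gamma_*)^{m/3}e^{-cN}. \tag{5}$$

*Proof.* Take $\|y\|=1$ and put $Q=\sqrt N\,y^*u$. Let $I_0,I_1$ be the modified Bessel functions. The product formula for $I_0$ shows that $\log I_0(\sqrt x)$ is concave. By circular symmetry,
$$E\,I_0(\lambda|Q|)=Ee^{\lambda\operatorname{Re}Q}=\prod_kI_0(\lambda\sqrt N|y_k|)\le I_0(\lambda)^N .$$
Choose $p=\sqrt{1-t^2}$ and $\lambda=p/t^2$, and set $\psi(t)=\lambda p-\log I_0(\lambda)+\log t$. The event $\zeta\le t$ is the event $|Q|\ge Np$. Since $I_0(x)\ge ce^x/\sqrt{1+x}$, Markov's inequality gives
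$$P(\zeta\le t)\le C\sqrt N\,t^{N-1}e^{-N\psi(t)}. \tag{6}$$

The function $A=I_1/I_0$ satisfies $A'=1-A^2-A/\lambda$, and $A'>0$ because it is a variance. As $1-p^2-p/\lambda=0$, we get $A(\lambda)<p$. Hence $d\psi/dp=(p-A)\,d\lambda/dp>0$. Also $\psi=0$ at $p=0$, so $\psi$ is positive and decreasing in $t$. The expansion of $I_0$ at infinity gives
$$\psi(t)=-\frac p{1+p}+\frac12\log(2\pi p)+O(t^2)=\psi_0+O(t^2).$$
Integrating (6) by parts proves (4).

Next, $\delta^{-m}=(\gamma/\gamma_*)^{m/3}\exp(\frac23N\psi_0+o(N))$. Split the range at a fixed $t_0$ with $\psi(t_0)>\frac23\psi_0$, and apply (4) to both pieces. This gives the first bound in (5).

For the second, note that
$$\zeta^{-2K}\le\exp\Big(\frac{K(1-\zeta^2)}{1-\eta}\Big)\quad\text{if }1-\zeta^2\le\eta . \tag{7}$$
For $g\sim\mathcal{CN}(0,1)$ we have $e^{\beta|Z|^2}=E_ge^{2\sqrt\beta\operatorname{Re}(\bar gZ)}$. Together with $I_0(x)\le e^{x^2/4}$, this yields, for any $\sigma'\ge0$,
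$$E\exp\big(\beta|y^*(u+\sigma'n)|^2\big)\le\frac1{1-\beta(1+\sigma'^2)}\quad\text{if }0\le\beta(1+\sigma'^2)<1. \tag{8}$$
Take $\sigma'=0$ and $\eta=1/10$. Since $K/N\to1/2$, the range $1-\zeta^2\le\eta$ contributes at most $3$. ∎

### First part: comparing the minima

**Lemma 2.3** *Fix $\theta>1$. With probability tending to one, some $z\in V$ satisfies $\|F(z)\|^2\le2\theta m\sigma^2$ and $\zeta(z,y)<\delta$.*

*Proof.* Multiplying row $k$ by $\bar s_k$, we may take $s=\mathbf 1$. Choose $v\in\mathbb C^{M-1}$ to minimize $\|\operatorname{Re}(n-Gv)\|$, and write
$$z=y-\sigma Gv=\mathbf 1+\sigma(b_1+ib_2),\qquad b_1,b_2\in\mathbb R^N.$$
This is a real Gaussian least squares problem with $2M-2$ regressors. Thus $2\|b_1\|^2\sim\chi^2_{m+1}$, and the inverse Wishart mean gives $E\|v\|^2=(2M-2)/m$. Since $\|G\|=O_P(\sqrt N)$, both $\|Gv\|^2$ and $\|b_2\|^2$ are $O_P(N^2/m)$.

The law of $(n,G)$ is invariant under real orthogonal maps of $\mathbb C^N$, so each $b_i$ has a uniformly distributed direction. Therefore $\|b_i\|_4^4=O_P(\|b_i\|^4/N)=O_P(N^3/m^2)$, and
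$$\|F(z)\|\le2\sigma\|b_1\|+O_P(\sigma^2N^{3/2}/m)=(1+o_P(1))\,\sigma\sqrt{2m}.$$
Finally, $\zeta(z,y)=O_P(\sigma\sqrt{N/m})=o_P(\delta)$. ∎

**Lemma 2.4** *Fix $\theta>0$ and let $\delta\le t\le1$. The probability that some $z\in V$ satisfies $\|F(z)\|^2\le2\theta m\sigma^2$ and $\delta\le\zeta(z,y)\le t$ is at most*
$$o(1)+(\theta\gamma_*/\gamma)^{m/2}\,e^{o(m)}\,\Xi(\delta/2,2t).$$

*Proof.* We construct an integral that is large whenever such an output exists, and then bound its mean. We work on the event $\mathcal A=\{\|X\|\le4\sqrt N,\ \|y\|^2\ge N/2\}$, whose probability tends to one.

Put $\tau^2=4\theta\sigma^2$ and $\mu=N\sigma^{0.6}$. Identify $\mathbb C^M$ with $\mathbb R^{2M}$ and define
$$D_wh=2\operatorname{Re}(\overline{Xw}\circ Xh),\qquad \Delta(w)=\det(D_w^TD_w+\mu I)^{1/2}.$$
Then, with $|Xh|^2$ taken entrywise,
$$F(X(w+h))=F(Xw)+D_wh+|Xh|^2 . \tag{9}$$
Let $u_z$ be the vector of phase factors of $z$, so that $\|z-u_z\|\le\|F(z)\|$. For a large constant $C_0$, let
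$$B=\{z:\ \|F(z)\|\le C_0\sigma\sqrt N,\ \ \delta/2\le\zeta(u_z,y)\le2t\},$$
$$W=\int_{\mathbb C^M}\mathbf 1_B(Xw)\,\Delta(w)\,e^{-\|F(Xw)\|^2/\tau^2}\,dw .$$

*Lower bound on $W$.* Suppose $z_0=Xw_0$ is as in the lemma. Write $F_0=F(z_0)$ and $D=D_{w_0}$, so that $\|F_0\|^2\le m\tau^2/2$. Let $h$ have the Gaussian density
$$(\pi\tau^2)^{-M}\Delta(w_0)\exp\big(-(\|Dh\|^2+\mu\|h\|^2)/\tau^2\big).$$
The covariance of $h$ is at most $\tau^2I/(2\mu)$, and that of $Dh$ is at most $\tau^2I/2$. By Markov's inequality, with probability at least $1/2$,
$$\|h\|\le C\sigma^{0.7},\quad \|Dh\|\le C\sigma\sqrt N,\quad |\langle F_0,Dh\rangle|\le C\sigma^2\sqrt m,\quad \|Xh\|_4^4\le CN\sigma^{2.8}.$$
For such $h$, put $z=X(w_0+h)$. By (9),
$$\frac{\|F(z)\|^2-\|Dh\|^2}{\tau^2}\le\frac m2+C\sqrt m+CN\sigma^{0.4}=\frac m2+o(m).$$
Also $\|F(z)\|\le C_0\sigma\sqrt N$ and $\zeta(u_z,z_0)=O(\sigma^{0.7})=o(\delta)$, so $z\in B$.

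The gradient of $D\mapsto\frac12\log\det(D^TD+\mu I)$ has operator norm at most $1/(2\sqrt\mu)$. The nuclear norm of $D_{w_0+h}-D_{w_0}$ is at most $2\|X\|\,\|Xh\|_1$. Hence $\log\Delta$ changes by at most $CN\sigma^{0.4}=o(m)$.

Thus the ball of radius $C\sigma^{0.7}$ about $w_0$ contributes at least $(\pi\tau^2)^Me^{-m/2-o(m)}$ to $W$. The integrand is invariant under $w\mapsto e^{i\phi}w$, and $\|w_0\|\ge c$. The ball therefore has at least $c\sigma^{-0.7}$ disjoint rotated copies, each with the same contribution. Since $\sigma^{-0.7}=\sqrt{\mu/N}/\sigma$,
$$W\ge\sqrt\mu\,(\pi\tau^2)^{M-1/2}\,e^{-m/2-o(m)}. \tag{10}$$

*Mean of $W$.* Condition on $y$. Fix $w=(w_1,v)$ with $v\neq0$, and condition also on $z=w_1y+Gv\in B$. Restrict $D_w$ to $\{(0,v'):v^*v'=0\}$, which has real dimension $l=2M-4$. The restriction $D'$ has independent centered Gaussian entries, with variance $2|z_k|^2$ in row $k$.

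Since $D_w(iw)=0$ and $\|D_w\|\le CN$ on $\mathcal A$, Fischer's determinant inequality gives
$$\Delta(w)^2\le\mu N^C\det(D'^TD'+\mu I).$$
Put $b=2\|z\|^2/N=2+O(\sigma)$. Expand in principal minors, and use the Cauchy–Binet formula and Maclaurin's inequality:
$$E\det(D'^TD'+\mu I)\le\sum_{i=0}^l\binom li\mu^ib^{\,l-i}\frac{N!}{(m+3+i)!}\le b^{\,l}\,\frac{N!}{m!}\,e^{2\sqrt{l\mu/b}}.$$
By (3),
$$E[\Delta(w)\mathbf 1_{\mathcal A}\mid y,z]\le\sqrt\mu\,2^M(N!/m!)^{1/2}e^{o(m)}. \tag{11}$$

Given $y$, the vector $z$ has density $(\pi\|v\|^2)^{-N}\exp(-\|z-w_1y\|^2/\|v\|^2)$. Its integral over $v$ and then over $w_1$ equals
$$\frac{\Gamma(K)}{\pi^K\,\Gamma(M-1)\,\|y\|^2}\,\operatorname{dist}(z,\mathbb Cy)^{-2K}. \tag{12}$$
On $B$ we have $\operatorname{dist}(z,\mathbb Cy)\ge\sqrt N\,\zeta(u_z,y)(1-C\sigma^{1/3})$. In each coordinate, $dz_k=\frac12\,dF_k\,d(\arg z_k)$. Hence
$$\int_B e^{-\|F(z)\|^2/\tau^2}\operatorname{dist}(z,\mathbb Cy)^{-2K}dz\le\pi^N(\pi\tau^2)^{N/2}N^{-K}e^{o(m)}\,\Xi(\delta/2,2t). \tag{13}$$

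By (10)–(13) and Markov's inequality, the probability in question, within $\mathcal A$, is at most
$$(e\pi\tau^2)^{m/2}(2\pi)^M\Big(\frac{N!}{m!}\Big)^{1/2}\frac{\Gamma(K)}{\Gamma(M-1)}\,N^{-K}e^{o(m)}\,\Xi(\delta/2,2t).$$
Here $K-(M-1)=m$, so the ratio of gamma functions is $(N/2)^me^{o(m)}$. By Stirling's formula, the factor in front of $\Xi$ is
$$\Big(\frac{2\pi}e\Big)^{N/2}\Big(\frac{\theta e^2N\sigma^2}{2m}\Big)^{m/2}e^{o(m)}=(\theta\gamma_*/\gamma)^{m/2}e^{o(m)}.\qquad∎$$

*Proof of (a).* Apply Lemma 2.4 with $\theta=2$ and $t=\delta$. By (4) and $N\delta^2=o(m)$, the bound is $o(1)+(CN\sigma^{2/3}/m)^{m/2}$, which tends to zero. So, with probability tending to one, $\|F\|^2>4m\sigma^2$ on the boundary of the cone $\{z\in V:\zeta(z,y)\le\delta\}$. By Lemma 2.3 it is smaller somewhere inside. Since $\|F\|$ tends to infinity with $\|z\|$, its minimum over the closed cone is attained at an interior point. ∎

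*Proof of (b).* Apply Lemma 2.4 with $\theta=1+\varepsilon/2$ and $t=1$. By (5) the bound tends to zero. With probability tending to one, the output from Lemma 2.3 therefore has lower cost than every output with $\zeta(z,y)\ge\delta$. ∎

### Second part: below the threshold

Without the signal, $V$ is uniformly distributed; write $E_0$ for this expectation. With the signal, $V$ is uniform among the subspaces containing $y$. We bound the second moment of the likelihood ratio after removing the rare data that fit the signal unusually well.

We use the following bound [16, Lemma 2.2]. Let $Y$ be the squared length of the projection of a unit vector of $\mathbb R^{n}$ on a uniformly distributed $k$-dimensional subspace. Then $P(Y\ge tk/n)$ for $t>1$, and $P(Y\le tk/n)$ for $t<1$, are at most
$$\exp\big(-\tfrac k2(t-1-\log t)\big). \tag{14}$$

**A typical event.** Write $y=r\circ u$, where $r_k=|y_k|=1+\sigma\xi_k$. The phase factors $u_k$ are uniform and independent of $r$. The $\xi_k$ are i.i.d. with $|\xi_k|\le|n_k|$; their mean tends to $0$ and their variance to $1/2$.

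Let $U=\operatorname{Re}(\bar u\circ V)\subset\mathbb R^N$ and $j=\lfloor N\sigma^{0.3}\rfloor$. Let $\mathbb R^S$ denote the vectors supported on $S$. For a small fixed $\eta>0$, let $\mathcal G(y,V)$ be the event
$$\|\xi\|^2\le2N,\qquad \sum_k\log r_k\ge-N\sqrt\sigma, \tag{15}$$
$$\min_{|S|=j}\operatorname{dist}(\mathbf 1,\,U+\mathbb R^S)^2\ge(1-\eta)\,m\sigma^2/2 . \tag{16}$$

We claim that $P(\mathcal G)\to1$. For (15), use the law of large numbers and $E|\log r_k|\le C\sigma$.

For (16), with probability tending to one we have $\|\xi\|^2=N/2+o(N)$, $\sum\xi_k=o(N)$ and $\sum\xi_k^4\le CN$. As $j=o(N)$, Cauchy–Schwarz then gives, uniformly in $S$,
$$\operatorname{dist}(\mathbf 1,\mathbb Rr+\mathbb R^S)^2=\sigma^2\operatorname{dist}(\xi,\mathbb Rr+\mathbb R^S)^2=(1+o(1))N\sigma^2/2 .$$
Given $y$, the space $U$ is spanned by $r$ and $2M-2$ independent isotropic Gaussian vectors. So $(U+\mathbb R^S)^\perp$ is a uniform subspace of dimension $m-j$ in $(\mathbb Rr+\mathbb R^S)^\perp$. By (14), each $S$ violates (16) with probability at most $e^{-cm}$. By (3) there are only $e^{o(m)}$ sets $S$, which proves the claim.

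**The second moment.** Let $f$ be the density of the line $\mathbb Cy$ relative to the uniform law, and put $g(\ell,V)=P(\mathcal G\mid\mathbb Cy=\ell,V)$. The likelihood ratio $L(V)$ is the average of $f(\ell)$ over lines $\ell\subset V$. Let $\tilde L\le L$ be the corresponding average of $fg$. Then $E_0\tilde L=P(\mathcal G)\to1$.

For two independent uniform lines in $\mathbb C^M$, the variable $\zeta^2$ has density $(M-1)x^{M-2}$. In $\mathbb C^N$ the density is $(N-1)x^{N-2}$. Unitary invariance therefore gives
$$E_0\tilde L^2=\frac{M-1}{N-1}\,E\big[\zeta(y,y')^{-2K};\ \mathcal G(y,V)\cap\mathcal G(y',V)\big]. \tag{17}$$
On the right, $y'$ is an independent copy of $y$, and $V$ is uniform among the subspaces containing both. The prefactor tends to $1/2$. We split the expectation into three ranges of $\zeta=\zeta(y,y')$.

*The range $\zeta^2\ge1-\eta$.* By (15), $\|y'\|^2=(1+O(\sigma))N$. By (7) and (8), this range contributes at most $2+O(\eta)+o(1)$.

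*The range $\delta<\zeta<\sqrt{1-\eta}$.* Replacing $y'$ by its phase vector changes $\zeta$ by $O(\sigma)$. It thus changes $\zeta^{-2K}$ by a factor $e^{O(N\sigma^{1/3})}=e^{o(m)}$. By (5), this range contributes $o(1)$.

*The range $\zeta\le\delta$.* Fix moduli $r,r'$ satisfying (15), and average first over the phases. Put
$$\omega_k=\frac{r_kr_k'}{\|r\|\|r'\|},\qquad \kappa=\Big\|\frac r{\|r\|}-\frac{r'}{\|r'\|}\Big\|^2=2-2\sum_k\omega_k,\qquad x=2-\frac{2|y^*y'|}{\|y\|\|y'\|}.$$
Then $\zeta^2=x(1-x/4)$ and $x\le2\delta^2$. With $\beta_0=K/(4\delta^2)$ we have $\beta_0x\le K/2$, so
$$\zeta^{-2K}\le e^{o(m)}x^{-K}\le\frac{e^{o(m)}}{\Gamma(K)}\int_{\beta_0}^\infty\beta^{K-1}e^{-\beta x}\,d\beta .$$
As in Lemma 2.2,
$$Ee^{-\beta x}\le C\sqrt\beta\,e^{-2\beta}\prod_kI_0(2\beta\omega_k).$$
Now use $I_0(t)\le e^t(2\pi t)^{-1/2}(1+C\min(1,1/t))$. By (15), $\prod\omega_k\ge N^{-N}e^{-o(m)}$. Also $r_k,r_k'\ge1/2$, and hence $\beta\omega_k\ge c/\delta^2$, for all but $16N\sigma^2$ indices. Thus, uniformly in $\beta\ge\beta_0$,
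$$Ee^{-\beta x}\le e^{o(m)}(N/4\pi)^{N/2}\beta^{-(N-1)/2}e^{-\beta\kappa}.$$
Integration and Stirling's formula give
$$E[\zeta^{-2K};\zeta\le\delta\mid r,r']\le e^{o(m)}\Big(\frac N{4\pi}\Big)^{N/2}\frac{\Gamma(m/2)}{\Gamma(K)}\,\kappa^{-m/2}=e^{o(m)}\Big(\frac e{2\gamma_*\kappa}\Big)^{m/2}. \tag{18}$$

Let $\mathcal T$ be the event that
$$\|\xi+\xi'\|^2\le(1+\eta)N\quad\text{and}\quad\operatorname{dist}(r',\mathbb Rr)^2\ge(1-\eta)N\sigma^2.$$
The last distance is $\sigma\operatorname{dist}(\xi'-\xi,\mathbb Rr)$, so Bernstein's inequality gives $P(\mathcal T^c)\le e^{-cN}$. Note that $\kappa\ge\operatorname{dist}(r',\mathbb Rr)^2/\|r'\|^2$.

We first dispose of $\mathcal T^c$. Each $r_k'$ has density at most $C/\sigma$. Under (15), the event $\kappa\le t^2\sigma^2$ confines $r'$ to a cylinder of length $4\sqrt N$ and radius $2t\sigma\sqrt N$. Its probability is at most $C^Nt^{N-1}/\sigma\le(C't)^{N-1}$, because $\sigma\ge\gamma_*^{-1/2}\ge e^{-N}$. Hence the mean of $\kappa^{-m}$ over (15) is at most $(C/\sigma)^{2m}$. By (18) and Cauchy–Schwarz, $\mathcal T^c$ contributes at most $C^me^{-cN}=o(1)$.

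On $\mathcal T$ we use condition (16). Rotate $y'$ so that $y^*y'>0$, and let $\phi_k$ be the phase differences. Both $r$ and $r'\circ\cos\phi$ belong to $U$, and
$$\mathbf 1-\tfrac12(r+r'\circ\cos\phi)=-\tfrac\sigma2(\xi+\xi')+q,\qquad q=\tfrac12\,r'\circ(\mathbf 1-\cos\phi)\ge0.$$
Since $\zeta\le\delta$, we have $\sum r_kq_k\le N\delta^2$. So the set $S=\{k:r_k<1/2\text{ or }q_k>\eta\sigma\}$ has at most $CN\sigma^{1/3}$ elements, and hence at most $j$.

Delete the entries of $q$ on $S$. This shows that the left side of (16) is at most $\operatorname{dist}(h,U)^2$, for a vector $h$ determined by $y,y'$ with
$$\|h\|^2\le(1+O(\eta))N\sigma^2/4 .$$
Given $y,y'$, the space $U$ is spanned by $r$, $r'\circ\cos\phi$, $r'\circ\sin\phi$ and $2M-4$ independent isotropic Gaussian vectors. So $U^\perp$ is a uniform $m$-dimensional subspace of a fixed space of dimension $N-3$. By (14) with $t=2-O(\eta)$, condition (16) has conditional probability at most $(2/e)^{m/2}e^{O(\eta)m}$.

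Multiply this by (18), and use $\kappa\ge(1-2\eta)\sigma^2$. The contribution of $\mathcal T$ is at most
$$(\gamma/\gamma_*)^{m/2}e^{O(\eta)m},$$
which tends to zero if $\eta$ is small in terms of $\varepsilon$.

*Proof of (c).* The three ranges give $E_0\tilde L^2\le1+O(\eta)+o(1)$. Therefore
$$E_0|L-1|\le E_0(L-\tilde L)+E_0|\tilde L-1|\le O(\sqrt\eta)+o(1).$$
Since $\eta$ is arbitrarily small, the total variation distance tends to zero.

Let $\Sigma(V)$ be the average of $f(\ell)g(\ell,V)\Pi_\ell$ over $\ell\subset V$, where $\Pi_\ell$ is the projection on $\ell$. For the output $z$ of any invariant rule,
$$E[1-\zeta(z,y)^2;\mathcal G]\le E_0\|\Sigma\|\le(E_0\|\Sigma\|_F^2)^{1/2}.$$
The quantity $E_0\|\Sigma\|_F^2$ is (17) with the extra factor $1-\zeta^2$. This factor is at most $\eta$ in the first range, and the other ranges contribute $o(1)$. Hence $\zeta(z,y)\to1$ in probability.

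It remains to check that the global minimum almost surely determines a single output line, so that it is an invariant rule. The minimal cost is locally Lipschitz on full rank matrices $X$, hence differentiable almost everywhere. At a point of differentiability, every minimizer $w$ gives the same gradient with respect to $X$, namely a fixed multiple of $(F(z)\circ z)w^*$ with $z=Xw$. This determines the line of $w$ unless all $|z_k|\in\{0,1\}$. Such output lines form finitely many manifolds of real dimension at most $N-1<2K$, which $V$ almost surely avoids. ∎

## 3. CONSEQUENCES FOR THE CM COST FUNCTION

The theorem also determines how closely an array can imitate a CM signal when there is none.

**Corollary 3.1** *Let $a=0$, $m/\log N\to\infty$ and $m/N\to0$. Then*
$$\min_wJ_N(w)=(1+o_P(1))\,\frac{2m}{N\gamma_*}=(1+o_P(1))\,\frac{4m^2}{e^2N^2}\Big(\frac e{2\pi}\Big)^{N/m}.$$

*Proof.* The minimal cost depends only on $V$. By Theorem 2.1(c) we may compute it in the presence of a signal with $\gamma=(1-\varepsilon)\gamma_*$. Lemma 2.3 bounds it above by $2(1+\varepsilon)m/(N\gamma)$. By part (c), the minimizer has $\zeta(z,y)\ge\delta$ with probability tending to one. Lemma 2.4 with $\theta=(1-\varepsilon)^2$ and $t=1$, together with (5), then bounds it below by $2(1-\varepsilon)^2m/(N\gamma)$. Let $\varepsilon\to0$. ∎

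This explains the threshold. The signal offers a cost of about $2m/(N\gamma)$, and the noise alone offers $2m/(N\gamma_*)$.

The negative result extends to several users whose array responses are orthogonal to that of the desired user after whitening. An example is unitary mixing in white noise, as in the first experiment of [4], with further noise-only dimensions.

**Corollary 3.2** *Assume (2), $m/\sqrt N\to\infty$ and $\gamma\le(1-\varepsilon)\gamma_*$. Add to (1) a fixed number $d$ of arbitrary signals, independent of $s$ and the noise, with responses $a_i$ satisfying $a^*R^{-1}a_i=0$. Then $\zeta(z,s)\to1$ in probability for every invariant rule.*

*Proof.* The data can be transformed to $[y,Y,G']$, where $G'$ is standard Gaussian and the $d$ columns of $Y$ are independent of $(s,y,G')$. A rule based on $V$ is then a randomized rule based on the column space of $[y,G']$. This is our model with $M-d$ sensors. Replacing $m$ by $m+2d$ changes $\gamma_*$ by a factor $1+o(1)$, because $N/m^2\to0$. So Theorem 2.1(c) applies. ∎

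Finally, the restriction to invariant rules is essential. Reference [4] recommends first projecting the sensors on the signal subspace. With one signal in white noise of unit variance, the data matrix is a rank one matrix of norm $\sqrt{N\gamma}$ plus noise of norm $O_P(\sqrt N)$. Its leading singular vector therefore recovers $s$ as soon as $\gamma\to\infty$. In the regime (2), omitting the projection and minimizing the CM cost globally raises this requirement to $\gamma_*$.

We have not determined the threshold for a fixed ratio $N/M>2$, or for several CM users with arbitrary array responses.

## REFERENCES

[1] D. N. Godard, "Self-recovering equalization and carrier tracking in two-dimensional data communication systems," *IEEE Trans. Commun.*, vol. 28, 1980.

[2] J. R. Treichler and B. G. Agee, "A new approach to multipath correction of constant modulus signals," *IEEE Trans. ASSP*, vol. 31, 1983.

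[3] C. R. Johnson, Jr. et al., "Blind equalization using the constant modulus criterion: a review," *Proc. IEEE*, vol. 86, 1998.

[4] A. Leshem and A.-J. van der Veen, "On the finite sample behavior of the constant modulus cost," *Proc. IEEE ICASSP*, 2000.

[5] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[6] A. Leshem, N. Petrochilos and A.-J. van der Veen, "Finite sample identifiability of multiple constant modulus sources," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[7] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003.

[8] T. Jiang and W. Yu, "Interference nulling using reconfigurable intelligent surface," arXiv:2112.13261.

[9] P. J. Bickel, G. Kur and B. Nadler, "Projection pursuit in high dimensions," *Proc. Natl. Acad. Sci. USA*, vol. 115, 2018.

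[10] A. Montanari and K. Zhou, "Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks," arXiv preprint, 2022.

[11] R. D. Grozavescu and M. Girolami, "Search dimension in unlabeled projection pursuit: a scaling law for subspace restriction," arXiv:2609.37917.

[12] D. Davis, M. Díaz and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv preprint, 2021.

[13] A. Maillard, G. Ben Arous and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," arXiv:1912.02143.

[14] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

[15] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

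[16] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures and Algorithms*, vol. 22, 2003.
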